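\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\reals{\mathbb{R}}
\def\id{\mathrm{I}}
\def\sT{\mathsf{T}}
\def\normal{\mathsf{N}}
\def\Tr{\mathsf{Tr}}
\def\Ball{\mathsf{Ball}}
\def\diam{\mathrm{diam}}
\def\ropt{r^{\mathrm{opt}}}
\def\cX{\mathcal{X}}
\def\cF{\mathcal{F}}
\def\cU{\mathcal{U}}
\def\cL{\mathcal{L}}
\def\cH{\mathcal{H}}
\def\de{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Policy}{\textsc{ChordExplore}}

\begin{document}

\title{The Hardest Arm Sets for Linear Bandits in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recommendation system often has to serve a user who has given far fewer
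ratings $t$ than there are features $p$. Deshpande and Montanari showed that,
under a Gaussian prior, it can still earn a fraction of order $\sqrt{t/p}$ of
the oracle reward, provided the items are well spread in the unit ball. Their
assumption requires exponentially many items. We ask how much smaller this
fraction can be for an arbitrary set of items.

We prove that it cannot be smaller by more than an absolute constant: among arm
sets with a given oracle reward, the Euclidean ball is the hardest, at every
horizon and every noise level, including zero. We also determine the worst case
among sets of $M$ arms, for every $M$, and show that a random set attains it.
The main step is geometric. For $2\le k\le p$, every compact set in $\reals^p$
contains $k$ points such that the projection onto their span keeps a fraction
$c\sqrt{k/p}$ of the Gaussian width of the set.
\end{abstract}

\section{Introduction}

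A new user of a recommendation system is described by an unknown vector
$\theta\in\reals^p$, and each item by a known vector in a set
$\cX_p\subseteq\reals^p$, whose elements are called arms. At time $t$ the system
uses the past feedback to choose $x_t\in\cX_p$, and receives the rating
\begin{align}\label{eq:model}
y_t=\<x_t,\theta\>+z_t .
\end{align}
As in Deshpande and Montanari \cite{DM13}, we take
$\theta\sim\normal(0,\id_p/p)$ and independent noise $z_t\sim\normal(0,\sigma^2)$,
and we set $\Delta=p\sigma^2$. The cumulative reward of a policy, and the reward
per step of an oracle that knows $\theta$, are
\begin{align*}
R_t\equiv\sum_{\ell=1}^t\E\<x_\ell,\theta\>,\qquad
\ropt\equiv\E\max_{x\in\cX_p}\<x,\theta\> .
\end{align*}

When $t\ll p$ most of $\theta$ remains unknown, and the quantity of interest is
the fraction $R_t/(t\,\ropt)$. On the unit ball it is easy to find. Without
noise, $t$ ratings reveal $t$ coordinates of $\theta$, and these make up a vector
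of length about $\sqrt{t/p}$. The main result of \cite{DM13} is that the
resulting law $R_t\asymp t^{3/2}p^{-1/2}$ persists in the presence of noise, for
arm sets $\cX_p\subseteq\Ball(1)$ that resemble the ball. Here and below
$\Ball(x;\rho)$ is the Euclidean ball with center $x$ and radius $\rho$, and
$\Ball(\rho)=\Ball(0;\rho)$. Among other things, the convex hull of $\cX_p$ is
required to contain a ball of constant radius. This forces the number of arms to
be exponential in $p$.

The system does not get to choose its catalogue, and a catalogue may look nothing
like a ball. This suggests the following question.
\begin{quote}
\emph{Which arm sets make the first ratings least useful? Can the fraction of the
oracle reward be much smaller than it is on the ball?}
\end{quote}
The difficulty is that the arm set plays two roles.
\begin{description}
\item[Measurement.] It fixes the directions along which $\theta$ can be observed.
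\item[Payoff.] It fixes the value $\max_{x\in\cX_p}\<x,\hat\theta\>$ of a
posterior mean $\hat\theta$.
\end{description}
On the ball every direction can be observed and all directions are equally
valuable. In general the two roles need not agree, and measurements that are as
informative as possible about $\theta$ can be nearly worthless
(Section~\ref{sec:arms} has an example).

We show that good measurements always exist, and that the ball is the worst case
up to an absolute constant. For sets of $M$ arms and noiseless ratings, the worst
possible fraction is of order
\begin{align*}
\min\bigg\{1,\ \sqrt{\frac tp+\frac{\log t}{\log M}}\bigg\}.
\end{align*}
Noise changes this formula only through a rescaling of $t$.

Section~\ref{sec:results} states the results and Section~\ref{sec:related}
compares them with earlier work. Section~\ref{sec:arms} discusses the role of the
arm set, including the assumption of \cite{DM13}. The three theorems are proved in
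Sections~\ref{sec:proof1}, \ref{sec:proof2} and~\ref{sec:proof3}.

\section{Main results}\label{sec:results}

Throughout, $c$ and $C$ denote positive absolute constants that may change from
line to line. The arm set $\cX_p\subseteq\reals^p$ is compact and has
$M\in\{2,3,\dots,\infty\}$ elements. Nothing else is assumed about it. In
particular, a linear change of variables extends the results to any centered
Gaussian prior. Define
\begin{align*}
m\equiv\min(p,\log M),\qquad
\zeta\equiv\ropt\sqrt{\frac pm},\qquad
n_t\equiv\frac{\zeta^2}{\zeta^2+\Delta}\;t .
\end{align*}
Up to a constant, $\zeta$ is the smallest radius that $M$ arms with oracle reward
$\ropt$ can have, and $n_t$ is the corresponding effective number of noiseless
ratings. Let
\begin{align*}
\varphi(n)\equiv\min\bigg\{1,\ \sqrt{\frac np+\frac{\log(1+n)}{m}}\bigg\}.
\end{align*}

Our policy explores by comparing pairs of arms. To describe how the pairs are
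chosen, let $G\sim\normal(0,\id_p)$, and write
$w(T)\equiv\E\max_{x\in T}\<x,G\>$ for the Gaussian width of a set $T$. For a
finite set $T$, the \emph{chord directions} of $T$ are the elements of
\begin{align*}
\cU(T)\equiv\bigg\{\frac{x-x'}{\norm{x-x'}}:\ x,x'\in T,\ x\ne x'\bigg\}.
\end{align*}
With $f(A)\equiv A(\id_p+A)^{-1}$, define
\begin{align}\label{eq:V}
V_k(T)\equiv\max\bigg\{w\big(f(A)^{1/2}T\big):\
A=\sum_{i=1}^j u_iu_i^\sT,\ \ j\le k,\ \ u_i\in\cU(T)\bigg\}.
\end{align}
If each $\<u_i,G\>$ is observed with independent $\normal(0,1)$ noise, the
posterior mean of $G$ has law $\normal(0,f(A))$. Thus $V_k(T)$ is the best payoff
obtainable from $k$ such comparisons, all chosen in advance. The policy \Policy{}
is given in Algorithm~\ref{alg:chord}.

\begin{algorithm}
\caption{\Policy}\label{alg:chord}
\begin{algorithmic}[1]
\State Let $T$ be a maximal $(\zeta/4)$-separated subset of $\cX_p$.
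\For{$k=1,2,4,8,\dots$}
\State Set $k'=\lceil n_k\rceil$. Take at most $k'$ pairs in $T$ whose directions
attain $V_{k'}(T)$.
\State List each pair $\lfloor k/k'\rfloor$ times, and pad to a list $\cL_k$ of
$k$ pairs.
\For{$(x,x')\in\cL_k$}
\State Play $x$, then play $x'$.
\State Play $\arg\max_{x''\in\cX_p}\<x'',\hat\theta\>$, with $\hat\theta$ the
current posterior mean.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lower}
For every compact $\cX_p\subseteq\reals^p$ with at least two elements and every
$\Delta\ge0$, \Policy{} achieves, for all $t\ge3$,
\begin{align*}
R_t\ \ge\ c\,t\,\ropt\,\varphi(n_t).
\end{align*}
In particular, since $\zeta\ge\ropt$,
\begin{align}\label{eq:ball}
R_t\ \ge\ c\,t\,\ropt\,
\min\bigg\{1,\ \sqrt{\frac tp\cdot\frac{(\ropt)^2}{(\ropt)^2+\Delta}}\bigg\}.
\end{align}
\end{theorem}

The next result shows that this cannot be improved for any values of the
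parameters. Following \cite{DM13}, a \emph{uniform cloud} is a set of $M$
independent points drawn uniformly from a ball.

\begin{theorem}\label{thm:upper}
Let $p\ge1$, $2\le M<\infty$, $\rho>0$, and let $\cX_p$ be a uniform cloud of $M$
points in $\Ball(\rho)$. With probability at least $1-e^{-p}$, we have
$c\rho\le\zeta\le\sqrt2\rho$, and every policy satisfies, for all $\Delta\ge0$
and $t\ge1$,
\begin{align*}
R_t\ \le\ C\,t\,\ropt\,\varphi(n_t).
\end{align*}
The same conclusions hold for $\cX_p=\Ball(\rho)$, where $M=\infty$.
\end{theorem}

A cloud can be dilated to have any prescribed oracle reward. Hence, among all arm
sets with given $p$, $M$ and $\ropt$,
\begin{align*}
\inf_{\cX_p}\ \sup_{\text{policies}}\ \frac{R_t}{t\,\ropt}\ \asymp\ \varphi(n_t)
\qquad\text{for all }t\ge3,\ \Delta\ge0,
\end{align*}
with absolute constants. Moreover, the right side of \eqref{eq:ball} is, up to a
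constant, the optimal reward on the ball that has the same $\ropt$ as $\cX_p$.

Theorem~\ref{thm:lower} follows from a statement about Gaussian widths.

\begin{theorem}\label{thm:width}
For every finite $T\subseteq\reals^p$ with $|T|\ge2$ and every integer $k\ge1$,
\begin{align*}
V_k(T)\ \ge\ c\,w(T)\,
\min\bigg\{1,\ \sqrt{\frac kp+\frac{\log(1+k)}{\log|T|}}\bigg\}.
\end{align*}
\end{theorem}

The matrix $f(A)$ is dominated by the projector onto the range of $A$, and a
compact set has finite subsets of nearly the same width. So for $2\le k\le p$,
every compact $T\subseteq\reals^p$ contains at most $k$ points for which the
orthogonal projector $P$ onto their span satisfies
\begin{align}\label{eq:span}
w(PT)\ \ge\ c\,\sqrt{k/p}\;w(T).
\end{align}
Equivalently, $k$ fixed evaluations of a centered Gaussian process of rank $p$
suffice to name a point whose expected value is a fraction $c\sqrt{k/p}$ of the
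expected maximum.

These results concern orders of magnitude in the worst case. Particular arm sets
can be much easier than the ball, and the constant $c$ given by our proof is very
small. We do not address the cost of computing the maximum in \eqref{eq:V}.
Finally, \Policy{} alternates between exploration and exploitation, whereas the
policy of \cite{DM13} blends the two in each round.

\section{Related work}\label{sec:related}

The closest work is \cite{DM13}, which introduced the data poor regime for this
model and proved matching bounds of order $t^{3/2}p^{-1/2}$ for $t\le p\Delta$,
for well spread arms and $\Delta$ bounded away from zero. Our upper bound for the
ball is essentially theirs. They treat the uniform cloud with $M=8^p$.
Theorems~\ref{thm:lower} and~\ref{thm:upper} give its optimal reward for every
$M$.

W\"uthrich, Sch\"olkopf and Krause \cite{WSK21} proved a multiplicative guarantee
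that needs no geometry. For a centered Gaussian process on $M$ points, $t\le M$
noiseless evaluations achieve a fraction $(1-o(1))\sqrt{\log t/\log M}$ of the
expected maximum. This is the second term of $\varphi$, with a sharp constant, and
our proof of that term is elementary. The contribution here is the first term. To
reach a small fraction $\eps$, their bound asks for about $M^{\eps^2}$
evaluations, while \eqref{eq:span} asks for $2+C\eps^2p$, whatever the value of
$M$.

Regret bounds for general arm sets \cite{DHK08,RT10,APS11} are additive and do not
address this regime. For instance, the recent bound of Zhu, Duchi and Van Roy
\cite{ZDV26} for Thompson sampling reads $\tilde O(\sqrt{pt\Delta}+p)$ for arms in
$\Ball(1)$, which exceeds $t\,\ropt$ when $t\le p$. Singhvi, Zou and Bhattacharjee
\cite{SZB26} compute the exact asymptotic regret for $t$ proportional to $p$, in a
model where a fixed number of fresh Gaussian arms is offered in each round.
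Gaussian widths also govern experimental designs for best arm identification
\cite{KJKJ20,MXJ26}. There the goal is to make the estimation error small, while
we bound from below the value of the small part of $\theta$ that has been learned.

For a uniformly random subspace of dimension $k$, inequality \eqref{eq:span} holds
in expectation by rotational invariance. The point of \eqref{eq:span} is that the
subspace is spanned by elements of $T$. Selection theorems in the style of
restricted invertibility \cite{BT87,Ver01} produce well conditioned subsets, but
the example in Section~\ref{sec:arms} shows that even an orthonormal subset can
lose most of the width.

Our proof uses Talagrand's majorizing measure theorem \cite{Tal14} and Eldan's
stochastic localization \cite{Eld13}, in the form of a Gaussian observation
process \cite{EM22}. The comparison of a random vector with a Gaussian through a
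martingale representation comes from Lehec \cite{Leh13} and from Eldan,
Mikulincer and Zhai \cite{EMZ20}. The general Wasserstein bound of \cite{EMZ20}
needs more summands than dimensions, and we have fewer. We therefore prove only a
one-sided comparison, for convex test functions. The idea of revealing a little
information until the posterior stabilizes is that of the pinning lemma
\cite{Mon08,RT12}.

\section{On the set of arms}\label{sec:arms}

The two propositions of this section are proved in Appendix~\ref{app:arms}.

Assumption 1 of \cite{DM13} concerns a subset $\cX_p'\subseteq\cX_p\subseteq\Ball(1)$
and has two parts. The first asks that each point of $\cX_p'$ be the mean of a
distribution on $\cX_p$ whose second moment matrix is at least $(\gamma/p)\id_p$.
The second asks that $\sup_{x\in\cX_p'}\<x,\theta\>\ge\kappa\norm\theta$ for all
$\theta$. The second part implies $\ropt\ge\kappa\sqrt{2/\pi}$, and this
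consequence turns out to be the only thing that matters.

\begin{proposition}\label{prop:iff}
Fix $\Delta>0$ and consider arm sets $\cX_p\subseteq\Ball(1)$, $p\ge3/\Delta$. The
following are equivalent.
\begin{enumerate}
\item There are $c'>0$ and policies such that $R_t\ge c'\,t^{3/2}p^{-1/2}$ for all
$p$ and all $3\le t\le p\Delta$.
\item The oracle rewards $\ropt$ are bounded away from zero.
\end{enumerate}
\end{proposition}

The measurements cannot be chosen by their information content alone. Take
\begin{align*}
T=\{\pm p^{-1/2}\}^p\cup\{\pm e_1,\dots,\pm e_p\}.
\end{align*}
All arms have unit length, so the orthonormal arms $e_1,\dots,e_k$ maximize the
information that $k$ noisy ratings carry about $\theta$. The projection of $T$
onto their span has width at most $k/\sqrt p+\sqrt{2\log(2k)}$. For
$k=\lfloor\sqrt p\rfloor$ this is $O(\sqrt{\log p})$, whereas \eqref{eq:span}
provides $k$ arms that achieve $c\,p^{1/4}$.

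A uniform cloud is hard because no direction is favorable to many of its points at
once.

\begin{proposition}\label{prop:cloud}
Let $\cX_p$ be a uniform cloud of $M\ge2$ points in $\Ball(1)$. With probability
at least $1-e^{-p}$, we have $c\sqrt m\le w(\cX_p)\le\sqrt{2m}$, and every
nonempty $S\subseteq\cX_p$ satisfies
\begin{align}\label{eq:cloud}
\bigg\lVert\frac1{|S|}\sum_{x\in S}x\bigg\rVert\le
C\bigg(\frac1{\sqrt{|S|}}+\sqrt{\frac mp}\bigg).
\end{align}
\end{proposition}

For such a cloud, with $p\le M\le e^p$, $\Delta\le1$ and $3\le t\le p$, the two
theorems show that the optimal reward is of order
\begin{align*}
t\sqrt{\frac{\log t}{p}}+\frac{t^{3/2}\sqrt{\log M}}{p}.
\end{align*}
The first term is what independent arms would give. The shared features start to
help, and the exponent $3/2$ appears, once $t/\log t$ exceeds $p/\log M$.

\section{Proof of Theorem \ref{thm:lower}}\label{sec:proof1}

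We first fix notation and list the Gaussian facts used in all three proofs. For a
set $T$ that is clear from the context, let $h(y)\equiv\max_{x\in T}\<x,y\>$. For
$S\succeq0$ let $\Phi(S)\equiv\E\,h(S^{1/2}G)$. Then $w(LT)=\Phi(L^\sT L)$ for any
matrix $L$. Since $h$ is convex and subadditive,
\begin{align}\label{eq:Phi}
\Phi(S)\le\Phi(S+S')\le\Phi(S)+\Phi(S')\qquad\text{for }S,S'\succeq0 .
\end{align}
Call $X$ \emph{$s$-subgaussian} if $\E e^{\lambda X}\le e^{\lambda^2s^2/2}$ for all
real $\lambda$. The following can be found in \cite{BLM13,Tal14}.
\begin{description}
\item[(F1)] The maximum of $N$ variables that are $s$-subgaussian has mean at most
$s\sqrt{2\log N}$. An $s$-Lipschitz function of $G$, minus its mean, is
$s$-subgaussian. If $T$ lies in a ball of radius $\rho$, then
$\diam(T)/\sqrt{2\pi}\le w(T)\le\rho\sqrt{\min(p,2\log|T|)}$.
\item[(F2)] (Sudakov.) A set of $N$ points at mutual distances at least $\delta$
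has width at least $c\,\delta\sqrt{\log N}$.
\item[(F3)] (Sudakov--Fernique.) For finite $T$,
$w(LT)\le w(T)\max_{u\in\cU(T)}\norm{Lu}$.
\item[(F4)] (Majorizing measures.) For finite $T$ there are maps $\pi_n:T\to T$,
$n\ge0$, with $|\pi_n(T)|\le2^{2^n}$ and $\pi_n(x)=x$ for large $n$, such that
$\sum_{n\ge0}2^{n/2}\norm{\pi_{n+1}(x)-\pi_n(x)}\le C\,w(T)$ for all $x\in T$.
\end{description}
The function $\varphi^2$ is nondecreasing and concave, so
\begin{align}\label{eq:scale}
\varphi(n/s)\ge\varphi(n)/\sqrt s\qquad\text{for }s\ge1 .
\end{align}

In this section and the next we set $G=\sqrt p\,\theta$. Playing $x$ then reveals
$\<x,G\>$ with noise of variance $\Delta$, and
$w(\cX_p)=\sqrt p\,\ropt=\zeta\sqrt m$.

\subsection{The value of one list}

Every arm is within $\zeta/4$ of the finite set $T$ of Algorithm~\ref{alg:chord}.
Applying (F1) to the differences between the arms and their nearest points in $T$
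gives $w(\cX_p)\le w(T)+(\zeta/4)\sqrt{2m}$. Hence $w(T)\ge w(\cX_p)/2$, and in
particular $|T|\ge2$.

Fix $k$, and write $n=n_k$ and $k'=\lceil n\rceil\le k$. Let $A=\sum_iu_iu_i^\sT$
attain $V_{k'}(T)$. The difference of the two ratings of a pair, divided by the
distance between its arms, equals $\<u_i,G\>$ plus noise of variance at most
$32\Delta/\zeta^2$. Averaging over the $\lfloor k/k'\rfloor\ge k/(2k')$
repetitions reduces the variance to at most
\begin{align*}
\frac{64\,\Delta\,k'}{\zeta^2\,k}\ \le\ \frac{64\,k'}{n}\ \equiv\ \nu .
\end{align*}
Add independent noise to make each variance exactly $\nu$. The posterior mean of
$G$ given only these averages is centered Gaussian, with covariance
$A(A+\nu\id_p)^{-1}\succeq f(A)/\nu$ because $\nu\ge1$. By Jensen's inequality,
more data can only increase the expected reward of a greedy round. So any greedy
round played after all pairs of $\cL_k$ has expected reward at least
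\begin{align*}
\frac{V_{k'}(T)}{\sqrt{p\,\nu}}\ \ge\ c\,\ropt\sqrt{\frac n{k'}}\;\varphi(k') .
\end{align*}
Here we used Theorem~\ref{thm:width}, together with $\log|T|\le m$ if $m=\log M$,
and $\log(1+k')/m\le k'/p$ if $m=p$.

The last expression is at least $c\,\ropt\varphi(n)$. For $n\ge1$ this holds
because $n\le k'\le2n$. For $n<1$ we have $k'=1$, and it follows from
$\varphi(1)\ge\sqrt{(\log2)/m}$ and $\varphi(n)\le\sqrt{2n/m}$.

\subsection{Cumulative reward}

The exploratory arms are deterministic, so their expected reward is zero. Greedy
rounds have nonnegative expected reward. By time $t\ge3$ there have been
$I=\lfloor t/3\rfloor\ge t/5$ greedy rounds. Before the $i$-th of them, all pairs
of some list $\cL_k$ with $k\ge i/4$ have been played. Keeping only the rounds
with $i\ge I/2$ and using \eqref{eq:scale},
\begin{align*}
R_t\ \ge\ \frac t{10}\,c\,\ropt\,\varphi(n_t/40)\ \ge\ c\,t\,\ropt\,\varphi(n_t).
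\end{align*}
This proves Theorem~\ref{thm:lower}, given Theorem~\ref{thm:width}. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{sec:proof2}

Dividing the arms by $\rho$ and $\Delta$ by $\rho^2$, we may assume $\rho=1$. Fix a
cloud $T=\cX_p$ with the properties of Proposition~\ref{prop:cloud}, so that
$c\le\zeta\le\sqrt2$. Fix a policy, which we may take to be deterministic.

Let $\cF_\ell$ be generated by the first $\ell$ ratings, and let $\hat G_\ell$ and
$\Sigma_\ell\preceq\id_p$ be the mean and covariance of the Gaussian law of $G$
given $\cF_\ell$. Since $h(\hat G_\ell)$ is a submartingale,
$R_t\le t\,\E h(\hat G_t)/\sqrt p$. Put $n=t/(1+\Delta)$, and note that
$n\le Cn_t$. By \eqref{eq:scale}, and because $\E h(\hat G_t)\le w(T)$, it suffices
to prove
\begin{align}\label{eq:goal2}
\E\,h(\hat G_t)\le C\sqrt{\log(1+n)+nm/p}\, .
\end{align}

The Gaussian update formula gives $\hat G_\ell-\hat G_{\ell-1}=\xi_\ell a_\ell$,
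where $\xi_\ell\sim\normal(0,1)$ is independent of $\cF_{\ell-1}$ and
\begin{align*}
a_\ell=\frac{\Sigma_{\ell-1}x_\ell}{\sqrt{\Delta+x_\ell^\sT\Sigma_{\ell-1}x_\ell}},
\qquad \norm{a_\ell}^2\le\frac1{1+\Delta}.
\end{align*}
(We set $a_\ell=0$ if the denominator vanishes.) Therefore
$\E h(\hat G_t)\le\E\norm{\hat G_t}\le\sqrt n$. This proves the theorem for the
ball, where $m=p$ and $\sqrt{2/\pi}\le\zeta\le1$. It also proves \eqref{eq:goal2}
for $n\le1$. For $n\ge M$, \eqref{eq:goal2} follows from $w(T)\le\sqrt{2m}$. Assume
from now on that $1<n<M$.

Split the $t$ rounds into $J\le3n$ epochs of length at most $1+\Delta$. Let $Y_j$
be the posterior mean at the end of epoch $j$, so that $Y_0=0$ and $Y_J=\hat G_t$.
Let $S_j$ consist of the $\lceil n\rceil$ arms with the largest values of
$\<x,Y_j\>$, ties being broken in a fixed way.

Let $x^*\in S_J$ attain $h(Y_J)$, and let $j\ge1$ be the first index with
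$x^*\in S_j$. Either $Y_{j-1}=0$, or $\<x^*,Y_{j-1}\>$ is at most the average of
$\<x,Y_{j-1}\>$ over $x\in S_{j-1}$. Writing
$Y_J=Y_{j-1}+(Y_j-Y_{j-1})+(Y_J-Y_j)$ and using \eqref{eq:cloud}, we get
\begin{align*}
h(Y_J)\le{}& C\Big(\frac1{\sqrt n}+\sqrt{\frac mp}\Big)\max_j\norm{Y_j}
+\max_j\norm{Y_j-Y_{j-1}}\\
&+\max_j\max_{x\in S_j}\<x,Y_J-Y_j\>.
\end{align*}
By Doob's inequality $\E\max_j\norm{Y_j}\le2\sqrt n$, so the first term has mean at
most $C(1+\sqrt{nm/p})$.

For the second term, if $\norm a^2\le v$ and $0<2\lambda v<1$, a Gaussian integral
gives
\begin{align*}
\E\exp\big(\lambda\norm{y+\xi a}^2\big)\le
\frac1{\sqrt{1-2\lambda v}}\exp\Big(\frac{\lambda\norm y^2}{1-2\lambda v}\Big).
\end{align*}
We iterate this backwards through an epoch with $v=1/(1+\Delta)$. The result is the
same bound with $v$ replaced by its sum over the epoch, which is at most $1$. Hence
$\E\exp(\norm{Y_j-Y_{j-1}}^2/4)\le\sqrt2$, and the second term has mean at most
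$2\{\log(\sqrt2J)\}^{1/2}$.

For the third term, let $x$ be the $i$-th element of $S_j$. It is known at the end
of epoch $j$, and $\<x,Y_J-Y_j\>=\E(\<x,G-Y_j\>\,|\,\cF_t)$. By Jensen's inequality
this variable is $1$-subgaussian. There are $J\lceil n\rceil$ pairs $(i,j)$, so by
(F1) the third term has mean at most $\{2\log(J\lceil n\rceil)\}^{1/2}$. Adding the
three bounds gives \eqref{eq:goal2}. \qed

\section{Proof of Theorem \ref{thm:width}}\label{sec:proof3}

We add chords one at a time, and track a smoothed version of the width that they
capture. The Hessian of this potential shows which directions are valuable. A
chaining argument shows that many well separated chords have a component in those
directions. The step along a chord is too long for a Taylor expansion. We will see,
however, that for one of many well separated chords the gain is still of the size
that the Hessian predicts.

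For $A$ as in \eqref{eq:V}, write $\Sigma=(\id_p+A)^{-1}=\id_p-f(A)$. For a unit
vector $u$, the Sherman--Morrison formula gives
\begin{align}\label{eq:SM}
f(A+uu^\sT)-f(A)=\frac{\Sigma uu^\sT\Sigma}{1+u^\sT\Sigma u}\ \succeq\
\frac12\,\Sigma uu^\sT\Sigma .
\end{align}
All projectors below are orthogonal. For a projector $Q$ we have
$f(A)Qf(A)\preceq f(A)$, so $w(Qf(A)T)\le V_k(T)$ by \eqref{eq:Phi}. Since
$Q=Qf(A)+Q\Sigma$,
\begin{align}\label{eq:split}
w(QT)\le V_k(T)+w(Q\Sigma T).
\end{align}

We need four lemmas, which are proved in
Sections~\ref{sec:easy} to~\ref{sec:step}. The first two deal with low dimensional
projections and with coarse scales.

\begin{lemma}\label{lem:lowrank}
If $P$ is a projector of rank at most $d$, then
$w(PT)\le V_k(T)+\sqrt{2d/k}\;w(T)$.
\end{lemma}

\begin{lemma}\label{lem:net}
For $k\ge16$ there are $S\subseteq T$ and $\rho\ge0$ such that $|S|\le k$,
$T\subseteq S+\Ball(\rho)$, and $w(S)+\rho\sqrt{\log k}\le C\,V_k(T)$.
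\end{lemma}

\begin{lemma}[Many chords]\label{lem:chords}
Let $w(T)=1$, and let $L$ be a matrix of operator norm at most one with
$w(LT)\ge\alpha>0$. Then there are $u_1,\dots,u_N\in\cU(T)$, $N\ge2$, with
\begin{align*}
\norm{L(u_i-u_j)}\ge c\,\alpha\quad(i\ne j),\qquad
\log N\ge\frac{c\,\alpha^4}{\diam(T)^2}.
\end{align*}
\end{lemma}

For the last lemma, let $F:\reals^p\to\reals$ be smooth and convex, with bounded
derivatives of all positive orders, and let $\lambda>0$. With $(B_s)_{s\le1}$ a
standard Brownian motion in $\reals^p$, set $H_s\equiv\E(\nabla^2F(B_1)\,|\,B_s)$.
Let $\tilde H_s$ be obtained from $H_s$ by replacing the eigenvalues larger than
$\lambda$ by zero, and define
\begin{align}\label{eq:Hbar}
\bar H\equiv\int_0^1 2(1-s)\,\E\tilde H_s\,\de s .
\end{align}
Note that $0\preceq\bar H\preceq H_0=\E\nabla^2F(G)$.

\begin{lemma}[A long step]\label{lem:step}
Suppose $\bar H\succeq\mu Q$ for a projector $Q$ and some $0<\mu\le\lambda$. Let
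$v_1,\dots,v_N\in\Ball(1)$, $N\ge2$, satisfy $\norm{Q(v_i-v_j)}\ge\delta>0$ for
$i\ne j$. If $a>0$ is such that
\begin{align}\label{eq:cond}
a^2\Big[2+\log\Big(1+\frac p{a^2}\Big)\Big]\le
2^{-15}\Big(\frac{\mu\delta^2}{\lambda}\Big)^2\log N ,
\end{align}
then for some $i$, with $\omega$ a uniform sign independent of $G$,
\begin{align*}
\E F(G+2a\,\omega\,v_i)\ \ge\ \E F(G)+\frac{a^2\mu\delta^2}{32}.
\end{align*}
\end{lemma}

\subsection{Reduction to sets of small diameter}

Both $w$ and $V_k$ are homogeneous under dilations and monotone under inclusion.
Normalize $w(T)=1$ and write $V=V_k(T)$.

A single chord along a diameter of $T$ gives, by (F1),
$V\ge c\,\diam(T)\ge c/\sqrt{\min(p,\log|T|)}$. This proves the theorem if $k<16$
or $p<16$, so assume $k,p\ge16$. Take $S$ and $\rho$ from Lemma~\ref{lem:net}. By
(F1),
\begin{align*}
1\le w(S)+\rho\sqrt{2\log|T|}\le CV\Big(1+\sqrt{\log|T|/\log k}\Big).
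\end{align*}
This gives the logarithmic term of the theorem. As $V_k$ is nondecreasing in $k$,
it remains to prove
\begin{align}\label{eq:goal3}
V\ge c\sqrt{k/p}\qquad\text{for }16\le k\le p .
\end{align}

For $x\in S$ let $T_x=T\cap\Ball(x;\rho)$. The variable
$\max_{y\in T_x}\<y-x,G\>$ is a $\rho$-Lipschitz function of $G$ with mean
$w(T_x)$. So (F1) gives
\begin{align*}
1\le w(S)+\max_{x\in S}w(T_x)+\rho\sqrt{2\log k}\le CV+\max_{x\in S}w(T_x).
\end{align*}
If $V$ is less than a small enough multiple of $\sqrt{k/p}$, then some $T_x$ has
$w(T_x)\ge1/2$ and $\diam(T_x)\sqrt{\log k}\le CV\le\frac12\sqrt{k/p}$. Passing to
$T_x/w(T_x)$, we see that it is enough to prove \eqref{eq:goal3} when
\begin{align}\label{eq:diam}
w(T)=1,\qquad \frac1{\diam(T)^2}\ge\frac pk\log k .
\end{align}
The factor $\log k$ gained here will pay for the logarithm in \eqref{eq:cond}.

\subsection{Choice of the chords}

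Assume \eqref{eq:diam}. We may also assume $V\le1/4$.

\paragraph{A critical dimension.}
For real $d\ge0$ let $g(d)$ be the maximum of $w(PT)$ over projectors of rank at
most $d$. Then $g(p)=1$, while $g(d)\le1/2$ for $d\le k/32$ by
Lemma~\ref{lem:lowrank}. Since $\sum_{j\ge0}\frac1{4(j+1)^2}<\frac12$, there is an
integer $j\ge0$ such that
\begin{align}\label{eq:gap}
d\equiv2^{-j}p>\frac k{32},\qquad g(d)-g(d/2)\ge6\eps,\qquad
\eps\equiv\frac1{24(j+1)^2}.
\end{align}
Fix a projector $P$ attaining $g(d)$. We will show that
\begin{align}\label{eq:goal4}
V\ge c\,\eps^{17}\sqrt{k/d}.
\end{align}
This implies \eqref{eq:goal3}, because $\eps^{17}2^{j/2}$ is bounded below
uniformly in $j$.

Let $c_0\in(0,1)$ be an absolute constant to be chosen, and set
\begin{align*}
a^2\equiv c_0\,\eps^{22}\,\frac dk,\qquad b\equiv4\eps a .
\end{align*}
If $V>\eps^2$, then \eqref{eq:goal4} holds because $k/d<32$. If $bV>\eps$, it holds
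because $V>1/(4a)$. So we assume
\begin{align}\label{eq:small}
V\le\eps^2,\qquad bV\le\eps .
\end{align}

Our potential is $\Psi(A)\equiv\Phi\big(b^2f(A)+P+2\eps^2\id_p\big)$. We claim that
if $A$ is built from fewer than $k$ chord directions, then there is $u\in\cU(T)$
with
\begin{align}\label{eq:claim}
\Psi(A+uu^\sT)\ge\Psi(A)+c\,\frac{a^2\eps^7}{d}.
\end{align}
Apply the claim $k$ times, starting from $A=0$. By \eqref{eq:Phi}, the final matrix
$A$ satisfies $bV\ge\Psi(A)-\Psi(0)\ge c\,ka^2\eps^7/d$. Dividing by $b$ gives
\eqref{eq:goal4}. It remains to prove \eqref{eq:claim}, so fix $A$.

\paragraph{The Hessian.}
Let $G,G_0,G_1,G_2$ be independent standard Gaussian vectors, and define
\begin{align*}
F(z)\equiv\E\,h(\eps z+Z),\qquad Z\equiv b\,f(A)^{1/2}G_0+PG_1+\eps G_2 .
\end{align*}
This function has the properties required in Lemma~\ref{lem:step}, and
$\E F(G)=\Psi(A)$. The maximizer $X=\nabla h(\eps z+Z)$ is almost surely a well
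defined element of $T$. Gaussian integration by parts in $G_2$ and in $G_1$ gives
\begin{align*}
\nabla^2F(z)=\eps\,\E(XG_2^\sT),\qquad \nabla^2F(z)\,P=\eps^2\,\E(XG_1^\sT).
\end{align*}
Now $\E\<QX,G_i\>\le w(QT)$ for any fixed projector $Q$, and each realization of
$H_s$ is an average of matrices $\nabla^2F(z)$. Hence, for every realization of
$H_s$ and every projector $Q$,
\begin{align}\label{eq:hess}
\Tr(QH_s)\le\eps\,w(QT),\qquad \Tr(QH_sP)\le\eps^2\,w(QT).
\end{align}

Take $\lambda\equiv2\eps/d$. The first inequality gives $\Tr(H_s)\le\eps$, so $H_s$
has at most $d/2$ eigenvalues above $\lambda$. The second inequality, applied to
the corresponding spectral projector, gives
$\Tr(\tilde H_sP)\ge\Tr(H_sP)-\eps^2g(d/2)$. Since $\E H_s=H_0$,
\begin{align*}
\Tr(\bar HP)\ge\Tr(H_0P)-\eps^2g(d/2).
\end{align*}
To bound $\Tr(H_0P)$, consider the convex function
\begin{align*}
\psi(\tau)\equiv\E\,h\big(\eps G+b\,f(A)^{1/2}G_0+\tau PG_1+\eps G_2\big).
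\end{align*}
The same integration by parts gives $\psi'(1)=\eps^{-2}\Tr(H_0P)$. By
\eqref{eq:Phi} and \eqref{eq:small}, $\psi(1)\ge g(d)$ and
$\psi(0)\le bV+\sqrt2\eps\le3\eps$. From $\psi'(1)\ge\psi(1)-\psi(0)$ and
\eqref{eq:gap} we conclude that
\begin{align}\label{eq:trace}
\Tr(\bar HP)\ge\eps^2\big(g(d)-3\eps-g(d/2)\big)\ge3\eps^3 .
\end{align}

\paragraph{Chords in the valuable directions.}
Let $\mu\equiv\eps^3/d$, and let $Q$ be the spectral projector of $\bar H$ for the
eigenvalues above $\mu$. Then $\mu Q\preceq\bar H\preceq Q\bar H+\mu\id_p$. With
\eqref{eq:trace} and \eqref{eq:hess}, this yields
\begin{align*}
2\eps^3\le\Tr(\bar HP)-\mu d\le\Tr(Q\bar H)\le\Tr(QH_0)\le\eps\,w(QT).
\end{align*}
By \eqref{eq:split} and \eqref{eq:small}, $w(Q\Sigma T)\ge2\eps^2-V\ge\eps^2$.
Apply Lemma~\ref{lem:chords} with $L=Q\Sigma$ and $\alpha=\eps^2$. Using
\eqref{eq:diam}, we obtain chord directions $u_1,\dots,u_N$ such that the vectors
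$v_i\equiv\Sigma u_i\in\Ball(1)$ satisfy
\begin{align*}
\norm{Q(v_i-v_{i'})}\ge\delta\equiv c\,\eps^2\quad(i\ne i'),\qquad
\log N\ge c\,\eps^8\,\frac pk\log k .
\end{align*}

\paragraph{The step.}
Since $\mu/\lambda=\eps^2/2$, the right side of \eqref{eq:cond} is at least
$c\,\eps^{20}(p/k)\log k$, with $c$ independent of $c_0$. The left side is
increasing in $a^2$, and $a^2\le\eta\,p/k$ for $\eta\equiv c_0\eps^{22}$. So the
left side is at most
\begin{align*}
\eta\,\frac pk\Big[2+\log\Big(1+\frac k\eta\Big)\Big]\le
C\,\eta\log\Big(\frac e\eta\Big)\,\frac pk\log k\le
C\,c_0^{10/11}\eps^{20}\,\frac pk\log k .
\end{align*}
We fix $c_0$ small enough for \eqref{eq:cond} to hold. Let $i$ be given by
Lemma~\ref{lem:step}, and let $\xi\sim\normal(0,1)$ be independent of $G$. Then
\begin{align*}
\Psi(A+u_iu_i^\sT)\ge\E F(G+2\sqrt2\,a\,\xi\,v_i)\ge\E F(G+2a\,\omega\,v_i)
\ge\Psi(A)+\frac{a^2\mu\delta^2}{32}.
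\end{align*}
The first inequality follows from \eqref{eq:SM}, \eqref{eq:Phi} and
$b/(\sqrt2\eps)=2\sqrt2a$. The second holds because
$r\mapsto\E F(G+r\omega v_i)$ is convex and even, and $\sqrt2\,\E|\xi|\ge1$. Since
$\mu\delta^2=c\,\eps^7/d$, this proves \eqref{eq:claim}, and with it
Theorem~\ref{thm:width}. \qed

\subsection{Proof of Lemmas \ref{lem:lowrank} and \ref{lem:net}}\label{sec:easy}

Lemma~\ref{lem:lowrank} follows from a standard greedy argument. Let $A_0=0$,
$\Sigma_i=(\id_p+A_i)^{-1}$ and $A_{i+1}=A_i+u_iu_i^\sT$, where $u_i$ maximizes
$\norm{P\Sigma_iu}$ over $u\in\cU(T)$. By \eqref{eq:SM},
\begin{align*}
\frac12\sum_{i=0}^{k-1}\norm{P\Sigma_iu_i}^2\le\Tr\big(Pf(A_k)\big)\le d .
\end{align*}
So for some $i<k$ we have $\norm{P\Sigma_iu}\le\sqrt{2d/k}$ for all $u\in\cU(T)$.
The lemma follows from (F3) and \eqref{eq:split}.

For Lemma~\ref{lem:net}, first note that any $S\subseteq T$ with $2\le|S|\le k/8$
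satisfies $w(S)\le2V_k(S)\le2V_k(T)$. This is Lemma~\ref{lem:lowrank} applied to
$S$ and to the projector onto its span. If $|T|\le k/8$, take $S=T$ and $\rho=0$.
Otherwise, build a set $S$ of $\lfloor k/8\rfloor\ge2$ points by repeatedly adding
a point of $T$ farthest from those already chosen. Let $\rho$ be the largest
distance from a point of $T$ to $S$. The points of $S$ are then $\rho$-separated,
and (F2) gives $\rho\sqrt{\log k}\le Cw(S)$. \qed

\subsection{Proof of Lemma \ref{lem:chords}}

Let $0<\delta\le\alpha$. By (F3) there is $u\in\cU(T)$ with $\norm{Lu}\ge\alpha$.
Extend $\{Lu,-Lu\}$ to a maximal $\delta$-separated subset $\mathcal N$ of
$L\,\cU(T)\subseteq\Ball(1)$, and let $N=|\mathcal N|\ge2$.

Take the maps $\pi_n$ of (F4), and write $\ell_n(x)=\norm{\pi_{n+1}(x)-\pi_n(x)}$.
By the maximality of $\mathcal N$,
\begin{align*}
L\big(\pi_{n+1}(x)-\pi_n(x)\big)=\ell_n(x)\,\big(q_n(x)+e_n(x)\big),\qquad
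q_n(x)\in\mathcal N,\quad \norm{e_n(x)}\le\delta ,
\end{align*}
where $q_n(x)$ and $e_n(x)$ depend only on the pair $(\pi_n(x),\pi_{n+1}(x))$. In
particular $e_n$ takes at most $8^{2^n}$ values. Let
$\Xi\equiv\sup_{n,x}2^{-n/2}|\<e_n(x),G\>|$. A union bound gives
$\P(\Xi>s\delta)\le2\sum_{n\ge0}(8e^{-s^2/2})^{2^n}$, and so $\E\,\Xi\le C\delta$.

For any integer $n_0\ge0$, (F4) gives $\sum_{n\ge n_0}\ell_n(x)\le C2^{-n_0/2}$.
Summing the links from level $n_0$ onwards,
\begin{align*}
\<Lx,G\>\le\<L\pi_{n_0}(x),G\>+C2^{-n_0/2}\max_{q\in\mathcal N}|\<q,G\>|+C\,\Xi .
\end{align*}
Write $D=\diam(T)$. Taking the maximum over $x$ and then the expectation, (F1)
yields
\begin{align*}
\alpha\le w(LT)\le C\Big(D\,2^{n_0/2}+2^{-n_0/2}\sqrt{\log N}+\delta\Big).
\end{align*}
Since $D\le\sqrt{2\pi}$, we have $\sqrt{\log N}/D>1/4$. We can therefore choose
$n_0\ge0$ with $\sqrt{\log N}/D\le2^{n_0}\le4\sqrt{\log N}/D$. This gives
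$\alpha\le C(D^2\log N)^{1/4}+C\delta$. The lemma follows on taking $\delta$ to be
a small enough multiple of $\alpha$. \qed

\subsection{Proof of Lemma \ref{lem:step}}\label{sec:step}

Let $v$ be uniform on $\{v_1,\dots,v_N\}$, and let $W$ be an independent standard
Brownian motion in $\reals^p$. In this subsection $(\cF_r)_{r\ge0}$ is the
filtration generated by the observation process $Y_r=rv+W_r$. Define
\begin{align*}
\bar v_r\equiv\E(v\,|\,\cF_r),\qquad \Gamma_r\equiv\mathrm{Cov}(v\,|\,\cF_r).
\end{align*}
We use the following standard facts \cite{LS01,EM22}. The innovation process
$\tilde W_r=Y_r-\int_0^r\bar v_s\,\de s$ is a standard $(\cF_r)$-Brownian motion,
and $\de\bar v_r=\Gamma_r\,\de\tilde W_r$. The mutual information between $v$ and
$(Y_s)_{s\le r}$ is at most $r\,\E\norm v^2/2\le r/2$.

Clearly $\Tr(\Gamma_r)\le1$. By the law of total variance,
$\E(\Gamma_{r'}|\cF_r)\preceq\Gamma_r$ for $r'\ge r$. By It\^o's isometry,
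\begin{align}\label{eq:energy}
\int_0^\infty\E\,\Tr(\Gamma_r^2)\,\de r\le1 .
\end{align}

Set $\beta\equiv1+p/a^2$, $\ell\equiv2+\log\beta$ and
$K\equiv\lceil\ell\,(64\lambda/(\mu\delta^2))^2\rceil$. Since $\mu\le\lambda$ and
$\delta\le2$, we have $K+1\le2^{13}\ell\,(\lambda/(\mu\delta^2))^2$. Condition
\eqref{eq:cond} therefore implies $(K+1)a^2\le\frac13\log N$.

\paragraph{Step 1: the posterior stays spread out.}
Let $r\le\frac13\log N$, and let $v'$ be a conditionally independent copy of $v$
given $\cF_r$. The mutual information of $v$ and $v'$ is at most $\frac16\log N$.
If $\P(v=v')\ge3/4$, the data processing inequality would bound it from below by
\begin{align*}
\frac34\log\frac{3N}{4}+\frac14\log\frac{N}{4(N-1)}\ >\ \frac16\log N .
\end{align*}
(For $N=2$ the left side exceeds $0.13$, and for $N\ge3$ it exceeds
$\frac34\log N-0.57$.) So $\P(v\ne v')\ge1/4$, and
\begin{align}\label{eq:spread}
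\E\,\Tr(Q\Gamma_r)=\frac12\,\E\norm{Q(v-v')}^2\ge\frac{\delta^2}8 .
\end{align}

\paragraph{Step 2: the covariance is stable on some window.}
Write $\norm\cdot_1$ for the trace norm. We show that there is a deterministic time
$r_*\le Ka^2$ such that
\begin{align}\label{eq:stable}
\E\norm{\Gamma_r-\Gamma_{r_*}}_1\le4\sqrt{\frac\ell K}\le\frac{\mu\delta^2}{16\lambda}
\qquad\text{for all }r\in[r_*,r_*+a^2].
\end{align}

For positive semidefinite $S,S'$ of trace at most one, with the range of $S$
contained in that of $S'$, define
\begin{align*}
\cH(S)&\equiv\Tr\big(S\log(pS)-S\big)+1,\\
\mathsf D(S\|S')&\equiv\cH(S)-\cH(S')-\Tr\big((S-S')\log(pS')\big).
\end{align*}
Logarithms are taken on the range of their argument. Note that $\cH\ge0$ and
$\cH(0)=1$. For matrices of trace one, the quantum Pinsker inequality \cite{Wat18}
states that $\mathsf D(S\|S')\ge\frac12\norm{S-S'}_1^2$. For traces $s,s'\le1$ it
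gives
\begin{align*}
\mathsf D(S\|S')&=s\,\mathsf D\Big(\frac Ss\Big\|\frac{S'}{s'}\Big)
+s\log\frac s{s'}-s+s'\\
&\ge\frac s2\Big\lVert\frac Ss-\frac{S'}{s'}\Big\rVert_1^2+\frac{(s-s')^2}2
\ \ge\ \frac14\norm{S-S'}_1^2 ,
\end{align*}
and the final bound is immediate if $s=0$. We draw two consequences. For a random
$S$, comparing with $\E S$ gives
\begin{align}\label{eq:ent1}
\E\,\cH(S)-\cH(\E S)\ge\frac14\,\E\norm{S-\E S}_1^2 .
\end{align}
For $0\preceq S\preceq S'$, the inequalities $\mathsf D(S\|S')\ge0$ and
$\log x\le\log\beta+x/\beta$ give
\begin{align}\label{eq:ent2}
\cH(S')-\cH(S)\le\Tr(S'-S)\log\beta+\frac p\beta\,\Tr(S'^2).
\end{align}

By \eqref{eq:energy} there is $r_0\in[0,a^2]$ such that the times $r_j=r_0+ja^2$
satisfy $\sum_{j\ge0}\E\,\Tr(\Gamma_{r_j}^2)\le a^{-2}$. For $0\le j<K$ put
\begin{align*}
\Lambda_j\equiv\E(\Gamma_{r_{j+1}}|\cF_{r_j})\preceq\Gamma_{r_j},\qquad
e_j\equiv\E\norm{\Gamma_{r_{j+1}}-\Lambda_j}_1,\qquad
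d_j\equiv\E\,\Tr(\Gamma_{r_j}-\Lambda_j).
\end{align*}
The $d_j$ telescope, so $\E\,\Tr(\Gamma_{r_K})+\sum_jd_j\le1$. Apply
\eqref{eq:ent1} conditionally on $\cF_{r_j}$. Then apply \eqref{eq:ent2} to the
pairs $\Lambda_j\preceq\Gamma_{r_j}$ and $0\preceq\Gamma_{r_K}$. This gives
\begin{align*}
\frac14\sum_{j<K}e_j^2&\le\sum_{j<K}\E\big[\cH(\Gamma_{r_{j+1}})-\cH(\Lambda_j)\big]\\
&\le\E\,\cH(\Gamma_{r_K})+\sum_{j<K}\E\big[\cH(\Gamma_{r_j})-\cH(\Lambda_j)\big]
\ \le\ 1+\log\beta+\frac p{\beta a^2}\ \le\ \ell .
\end{align*}
So some $j<K$ has $e_j+2d_j\le2\sqrt{\ell/K}+2/K\le4\sqrt{\ell/K}$. Let $r_*=r_j$.
For $r\in[r_j,r_{j+1}]$,
\begin{align*}
\Gamma_r-\Gamma_{r_j}=\big[\Gamma_r-\E(\Gamma_{r_{j+1}}|\cF_r)\big]
+\E(\Gamma_{r_{j+1}}-\Lambda_j\,|\,\cF_r)-\big[\Gamma_{r_j}-\Lambda_j\big].
\end{align*}
The two brackets are positive semidefinite, each with expected trace at most $d_j$.
The middle term has expected trace norm at most $e_j$. This proves
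\eqref{eq:stable}.

\paragraph{Step 3: comparison with a Gaussian.}
We realize $G$ and the Brownian motion $B$ of \eqref{eq:Hbar} as
\begin{align*}
G=\frac{W_{r_*+a^2}-W_{r_*}}{a},\qquad
B_s=\frac{\tilde W_{r_*+a^2s}-\tilde W_{r_*}}{a}.
\end{align*}
Then $G$ is independent of $(v,\cF_{r_*})$, and $B$ is independent of $\cF_{r_*}$.
Expressing $(Y_{r_*+a^2}-Y_{r_*})/a$ once through $W$ and once through $\tilde W$,
we find
\begin{align*}
G+a(v-\bar v_{r_*})&=B_1+a\int_0^1(\bar v_{r_*+a^2s}-\bar v_{r_*})\,\de s\\
&=B_1+a^2\int_0^1(1-s)\,\Gamma_{r_*+a^2s}\,\de B_s .
\end{align*}
By It\^o's formula, $\nabla F(B_1)=\E\nabla F(B_1)+\int_0^1H_s\,\de B_s$. We bound
$F$ from below by its tangent plane at $B_1$, and use It\^o's isometry:
\begin{align*}
\E F\big(G+a(v-\bar v_{r_*})\big)-\E F(G)\ge
a^2\int_0^1(1-s)\,\E\,\Tr(H_s\Gamma_{r_*+a^2s})\,\de s .
\end{align*}
Since $\tilde H_s\preceq H_s$ and $0\preceq\tilde H_s\preceq\lambda\id_p$,
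\begin{align*}
\Tr(H_s\Gamma_{r_*+a^2s})\ge\Tr(\tilde H_s\Gamma_{r_*})
-\lambda\norm{\Gamma_{r_*+a^2s}-\Gamma_{r_*}}_1 .
\end{align*}
The matrix $\tilde H_s$ is a function of $B_s$, hence independent of
$\Gamma_{r_*}$. Using $\bar H\succeq\mu Q$, \eqref{eq:spread} and
\eqref{eq:stable}, we obtain
\begin{align*}
\E F\big(G+a(v-\bar v_{r_*})\big)-\E F(G)\ge
\frac{a^2}2\Big(\E\,\Tr(\bar H\Gamma_{r_*})-\frac{\mu\delta^2}{16}\Big)
\ge\frac{a^2\mu\delta^2}{32}.
\end{align*}

Finally, let $v'$ be a copy of $v$ that is conditionally independent of $(v,G)$
given $\cF_{r_*}$. Two applications of convexity give
\begin{align*}
\E F\big(G+a(v-\bar v_{r_*})\big)&\le\E F\big(G+a(v-v')\big)\\
&\le\frac12\,\E F(G+2av)+\frac12\,\E F(G-2av').
\end{align*}
Each of $v$ and $v'$ is uniform on $\{v_1,\dots,v_N\}$ and independent of $G$. So
the right side is the average over $i$ of $\E F(G+2a\omega v_i)$, and some $i$ does
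at least as well as the average. \qed

\appendix

\section{Proofs for Section \ref{sec:arms}}\label{app:arms}

\subsection{Proof of Proposition \ref{prop:iff}}

For $\cX_p\subseteq\Ball(1)$ we have $\ropt\le1$. So for $3\le t\le p\Delta$ the
square root in \eqref{eq:ball} is at most one, and \Policy{} achieves
\begin{align*}
R_t\ge c\,\frac{(\ropt)^2}{\sqrt{1+\Delta}}\;t^{3/2}p^{-1/2}.
\end{align*}
Hence the second condition implies the first. Conversely, every policy has
$R_t\le t\,\ropt$. Taking $t=\lfloor p\Delta\rfloor\ge p\Delta/2$ in the first
condition gives $\ropt\ge c'\sqrt{\Delta/2}$. \qed

\subsection{Proof of Proposition \ref{prop:cloud}}

The upper bound on the width is (F1). For the lower bound, consider the first
$M'=\min(M,\lceil e^p\rceil)$ points of the cloud, and let $\eta=e^{-3}/4$. They
form at most $2e^{2p}$ pairs, and each pair is at distance less than $\eta$ with
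probability at most $\eta^p$. So these points are $\eta$-separated, except with
probability at most $e^{-p}/2$. In that case (F2) gives
$w(\cX_p)\ge c\sqrt{\log M'}\ge c\sqrt m$.

Next let $x$ be uniform in $\Ball(1)$ and let $y$ be a unit vector. The odd moments
of $\<x,y\>$ vanish, and $\E\<x,y\>^{2j}\le(2j-1)!!/p^j$. So $\<x,y\>$ is
$p^{-1/2}$-subgaussian. The unit sphere has a $\frac12$-net with at most $5^p$
points. Hence the sum of $K$ given points of the cloud has norm larger than $2s$
with probability at most $5^p\exp(-ps^2/(2K))$. Take
\begin{align*}
s^2=\frac{2K}{p}\,(K\log M+K+4p).
\end{align*}
A union bound over the at most $M^K$ subsets of size $K$, and then over $K$, gives
a failure probability of at most $5^pe^{-4p}\sum_{K\ge1}e^{-K}\le e^{-p}/2$.
Outside this event, \eqref{eq:cloud} holds with $\log M$ in place of $m$. The left
side of \eqref{eq:cloud} never exceeds one, so $\log M$ may be replaced by
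$m=\min(p,\log M)$. \qed

\end{document}
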